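# Lifting Sparse Representations from $k+1$ Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a random projection can create sparse structure that the data do not have. If $k+1$ random linear measurements of an arbitrary dataset are $k$-sparse in a dictionary of $m$ atoms, then almost surely the dataset itself is $k^2$-sparse in a dictionary of $km$ atoms. The number of measurements and the factor $k$ in the dictionary size are optimal, and the sparsity $k^2$ is optimal within a factor of four.

**Index Terms**

dictionary learning, sparse coding, random projection, compressed sensing, block sparsity, matrix factorization, semialgebraic geometry

## I. INTRODUCTION

SPARSE dictionary learning looks for structure in a dataset $Y=\{\mathbf y_1,\dots,\mathbf y_N\}\subset\mathbb R^n$ by solving

$$\min_{A,\mathbf a_i}\ \sum_{i=1}^N\|\mathbf y_i-A\mathbf a_i\|_2\quad\text{subject to }\|\mathbf a_i\|_0\le k \tag{1}$$

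for a dictionary $A\in\mathbb R^{n\times m}$, whose columns are called *atoms*, and codes $\mathbf a_i\in\mathbb R^m$. Garfinkle and Hillar [1], extending Hillar and Sommer [2], showed that the solution is unique and stable given a number of suitable samples that does not depend on $n$. They therefore proposed compressing the data before learning, using a random matrix $\Phi\in\mathbb R^{t\times n}$ with $t$ of order $k\log(m/k)$.

Their theorem supports this proposal when the data are known to be sparse. Often, however, sparsity is what one hopes to discover. If a sparse code is found for the compressed data $\Phi Y$, it is then fair to ask whether the code says anything about $Y$ or is an artifact of the projection. Two definitions make the question precise.

**Definition 1.** *A $k$-sparse representation of $Y$ in $m$ dimensions is a matrix $A\in\mathbb R^{n\times m}$ together with $k$-sparse $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ such that $\mathbf y_i=A\mathbf a_i$ for all $i$. We write $M_k(Y)$ for the least $m$ for which one exists.*

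**Definition 2.** *Let $\Phi\mathbf y_i=B\mathbf b_i=\sum_j b_{ij}B_j$ be a $k$-sparse representation of $\Phi Y$ in $m$ dimensions. A* lift of order $r$ *is a family of nonempty affine subspaces $F_j\subseteq\Phi^{-1}(B_j)$, each of dimension at most $r$, such that*

$$\mathbf y_i\in\sum_{j=1}^m b_{ij}F_j\quad\text{for all } i=1,\dots,N. \tag{2}$$

A lift of order zero is a dictionary $A$ with $\Phi A=B$ and $\mathbf y_i=A\mathbf b_i$. A lift of order $r$ also keeps the supports and coefficients, but lets each atom vary from sample to sample along $r$ directions that $\Phi$ does not see.

**Problem 1.** *Let $Y$ be an arbitrary dataset and let $\Phi\in\mathbb R^{t\times n}$ be random. Must every $k$-sparse representation of $\Phi Y$ have a lift of small order? How much can the projection reduce $M_k$?*

Two partial answers follow from the fact that, almost surely, a subset of $Y$ of rank $\rho$ has an image of rank $\min(\rho,t)$. First, if $t>m$ then $\Phi$ is injective on the span of $Y$, and a lift of order zero exists. Second, if $t>k$ then samples whose codes share a support span at most $k$ dimensions. This is how Aldroubi et al. [3] reduce exact subspace clustering to dimension $k+1$. For dictionaries it gives only $M_k(Y)\le k\binom mk$, and it says nothing when each support is used once. For generic data in $\mathbb R^t$, Sitharam, Tarifi and Wang [4] showed that $N(t-k)/(t-1)$ atoms are needed. We make no assumption on the data, the dictionary or the codes, and obtain a bound linear in $m$. Table I summarizes the results.

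| Rows of $\Phi$ | Atoms for $Y$ | Sparsity for $Y$ | Guaranteed? |
|---|---|---|---|
| $t>m$ | $m$ | $k$ | yes (rank) |
| $t>k$ | $k\binom mk$ | $k$ | yes (rank, as in [3]) |
| $t>k$ | $km$ | $k^2$ | **yes (Theorem 1)** |
| $t=k+1$ | fewer than $k(m-k)$ | any | no (Theorem 3) |
| $t=k+1$, $k\ge3$ | $m^{1+o(1)}$ | below $\lfloor (k+1)^2/4\rfloor$ | no (Theorem 3) |
| $t\le k$ | any function of $m,k$ | any | no |

TABLE I. WHAT A $k$-SPARSE REPRESENTATION OF $\Phi Y$ WITH $m$ ATOMS IMPLIES ABOUT $Y$.

A small example shows that artifacts do occur. Let $k=2$ and $t=3$, and let $Y$ be the standard basis of $\mathbb R^4$. The kernel of a random $\Phi$ contains a vector $(c_1,\dots,c_4)$ with no zero entry. Put $B_j=\Phi(c_1\mathbf e_1+\dots+c_j\mathbf e_j)$. Then $c_i\Phi\mathbf e_i=B_i-B_{i-1}$ and $B_0=B_4=0$. So three atoms code $\Phi Y$, although $Y$ needs four. Projectively, $B_2$ is the apparent crossing point of two skew lines. The same partial sums code $m+1$ independent vectors with $m$ atoms whenever $t\le m$, so lifts of order zero can fail to exist even far above the compressed sensing regime.

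The example does have a lift of order one. Take $F_1=\{c_1\mathbf e_1\}$ and $F_3=\{-c_4\mathbf e_4\}$, and let $F_2$ be the line through $c_1\mathbf e_1+c_2\mathbf e_2$ and $-c_3\mathbf e_3-c_4\mathbf e_4$. Our main result says that nothing worse ever happens.

**Theorem 1.** *Let $k<t\le n$ and let $Y\subset\mathbb R^n$ be any finite dataset. For almost every $\Phi\in\mathbb R^{t\times n}$, every $k$-sparse representation of $\Phi Y$, in any number $m$ of dimensions, has a lift of order $k-1$. In particular, $Y$ then has a $k^2$-sparse representation in $km$ dimensions.*

**Remark 1 (Theorem 1 cont'd).** *The new codes can be computed from the compressed representation alone. Discard any zero atoms, and fix a $(k+1)$-dimensional subspace $\Lambda\subseteq\mathbb R^t$ to which no atom is orthogonal. For each $i$, choose a nonzero $\lambda_i\in\Lambda$ orthogonal to the atoms used by $\mathbf b_i$. Choose any $\mathbf g\in\mathbb R^t$ orthogonal to none of the $\lambda_i$, and rescale them so that $\langle\lambda_i,\mathbf g\rangle=1$. Set*

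$$\mathbf a_i=(b_{i1}\lambda_i,\dots,b_{im}\lambda_i)\in\bigoplus_{j=1}^m\left(\Lambda\cap B_j^\perp\right)\cong\mathbb R^{km}. \tag{3}$$

*Then the linear system $A\mathbf a_i=\mathbf y_i$ $(i=1,\dots,N)$ has a solution $A$.*

The supports also remain meaningful when the compressed data are fitted only approximately, and the error grows linearly in the objective (1).

**Theorem 2.** *There is a constant $C=C(N,k)$ with the following property. Let $Y\subset\mathbb R^n$ have $N$ points, let $k<t\le n$ and $0<\beta<1$, and let $\Phi\in\mathbb R^{t\times n}$ have independent standard normal entries. With probability at least $1-\beta$, for every $m$, every $B\in\mathbb R^{t\times m}$ and all $k$-sparse $\mathbf b_i\in\mathbb R^m$, there are subspaces $V_1,\dots,V_m\subseteq\mathbb R^n$ of dimension at most $k$ such that*

$$\sum_{i=1}^N\operatorname{dist}\Big(\mathbf y_i,\sum_{j\in\operatorname{supp}\mathbf b_i}V_j\Big)\le\frac C\beta\sum_{i=1}^N\|\Phi\mathbf y_i-B\mathbf b_i\|_2. \tag{4}$$

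The constant does not depend on $n$, on the positions of the data, or on the conditioning of $B$. Our bound on it is very large, however, so Theorem 2 should be read as a qualitative statement of stability.

These results differ in kind from earlier dimension reductions for dictionary learning. For the squared loss, the sketches of Cohen et al. [5] and Dexter et al. [6] lose only a factor $1+\varepsilon$ and keep $m$ and $k$ unchanged, but they reduce to a dimension that is at least linear in $m$. Random projections have also been used to speed up particular learning algorithms [7], [8]. Theorem 1 enlarges the dictionary and the sparsity. In exchange, the dimension is independent of $m$ and the result applies to the output of any algorithm.

The comparison with compressed sensing is also useful. There, sparsity in a known dictionary is assumed, and $k+1$ generic measurements determine a fixed $k$-sparse signal. Here sparsity is the conclusion, and the dictionary is chosen after $\Phi$ has been seen. There are uncountably many such dictionaries, so one cannot simply discard a null set of matrices $\Phi$ for each.

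The paper proceeds as follows. Section II states our main lemma and derives Theorem 1. Section III proves the lower bounds and examines what additional measurements can achieve. Section IV is a discussion. The appendices contain the proofs of the lemmas and of Theorems 2 and 4.

## II. LIFTING THEOREM

We write $[m]=\{1,\dots,m\}$, and we identify $Y$ with the matrix whose columns are the $\mathbf y_i$. Given a representation of $\Phi Y$, we let $X$ be the matrix with columns $\mathbf b_i$ and put $S_i=\operatorname{supp}\mathbf b_i$. "Almost every" refers to Lebesgue measure.

The case $k=1$ is elementary. Almost every $\Phi$ with $t\ge2$ is injective on the span of any two samples. If samples $i$ and $i'$ both use atom $j$, then $\mathbf y_i/b_{ij}$ and $\mathbf y_{i'}/b_{i'j}$ have the same image $B_j$ and so are equal. This common point serves as $F_j$.

For $k\ge2$, an obstruction to lifting can involve more than $t$ samples, as in the example above, and ranks of small subsets do not detect it. We use a different consequence of genericity: to first order, a representation of $\Phi Y$ can follow every motion of $\Phi$.

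**Lemma 1 (Main Lemma).** *Fix $Y$. For almost every $\Phi\in\mathbb R^{t\times n}$, the following holds for every factorization $\Phi Y=BX$. For each $\Phi'\in\mathbb R^{t\times n}$ there are matrices $B'$ and $X'$, with the $i$th column of $X'$ supported in $S_i$, such that*

$$\Phi'Y=B'X+BX'. \tag{5}$$

The proof is in Appendix A. Like Terracini's lemma on secant varieties and Connelly's theorem on generic global rigidity [9], it extracts information from the tangent spaces above a generic point. The right side of (5) is the linearization that underlies the rigidity analysis in [4]. What matters here is that the left side involves all of $Y$, including the part that $\Phi$ discards.

*Proof of Theorem 1.* Let $\Phi$ be surjective and satisfy Lemma 1. A zero atom can be given $F_j=\{0\}$ and deleted, and an unused atom can be given any preimage. So we assume that every atom is nonzero and used.

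Choose $\Lambda$, $\lambda_i$ and $\mathbf g$ as in Remark 1. The vectors $\lambda_i$ exist because $|S_i|\le k<\dim\Lambda$. Apply (5) with $\Phi'=\mathbf g\mathbf u^\top$ for $\mathbf u\in\mathbb R^n$. Since (5) is linear, we can choose solutions that depend linearly on $\mathbf u$:

$$\mathbf g\mathbf u^\top Y=B'(\mathbf u)X+BX'(\mathbf u). \tag{6}$$

We prescribe this choice on the row space of $\Phi$ and then extend it. For $\mathbf u=\Phi^\top\nu$, where $\nu$ is unique by surjectivity, take $B'(\mathbf u)=\mathbf g\nu^\top B$ and $X'(\mathbf u)=0$. This solves (6) because $\Phi Y=BX$.

Define linear maps $T_j:\mathbb R^t\to\mathbb R^n$ by

$$\langle\mathbf u,T_j\lambda\rangle=\langle\lambda,B'(\mathbf u)_j\rangle\quad\text{for all }\mathbf u\in\mathbb R^n. \tag{7}$$

Take the inner product of the $i$th column of (6) with $\lambda_i$. The last term vanishes, since it is a combination of the atoms indexed by $S_i$. As $\langle\lambda_i,\mathbf g\rangle=1$, we obtain $\langle\mathbf u,\mathbf y_i\rangle=\sum_j b_{ij}\langle\mathbf u,T_j\lambda_i\rangle$ for all $\mathbf u$. That is,

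$$\mathbf y_i=\sum_{j\in S_i}b_{ij}\,T_j\lambda_i. \tag{8}$$

Setting $\mathbf u=\Phi^\top\nu$ in (7) gives $\langle\nu,\Phi T_j\lambda\rangle=\langle\lambda,\mathbf g\rangle\langle\nu,B_j\rangle$ for all $\nu$. Hence

$$\Phi T_j\lambda=\langle\lambda,\mathbf g\rangle B_j. \tag{9}$$

Now let

$$F_j=\{T_j\lambda:\ \lambda\in\Lambda\cap B_j^\perp,\ \langle\lambda,\mathbf g\rangle=1\}.$$

The space $\Lambda\cap B_j^\perp$ has dimension $k$, so $F_j$ is an affine subspace of dimension at most $k-1$. It contains $T_j\lambda_i$ whenever $j\in S_i$, and it lies in $\Phi^{-1}(B_j)$ by (9). Thus (8) gives (2).

Finally, let $A$ act as $T_j$ on the $j$th summand in (3). Then (8) says that $A\mathbf a_i=\mathbf y_i$. Each $\mathbf a_i$ has at most $k$ nonzero blocks of length $k$. This proves Remark 1 and the last assertion of the theorem. $\square$

**Corollary 1.** *If $k<t\le n$, then for almost every $\Phi\in\mathbb R^{t\times n}$,*

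$$\frac1k\,M_{k^2}(Y)\le M_k(\Phi Y)\le M_k(Y). \tag{10}$$

*Proof.* The first inequality is Theorem 1. For the second, apply $\Phi$ to a representation of $Y$. $\square$

## III. DIFFERENT COMPRESSION DIMENSIONS

We now ask which of the losses in Theorem 1 are necessary. If $t\le k$, then every dataset in $\mathbb R^t$ is $k$-sparse in the standard basis, and nothing can be inferred about $Y$. Just above this threshold, both the number of atoms and the sparsity must grow, and neither can be traded for the other.

**Theorem 3.**

1) *For all $m>k$ there is a dataset $Y$ of rank $k(m-k)$ such that $M_k(\Phi Y)\le m$ for almost every $\Phi$ with $k+1$ rows.*

2) *Let $k=q+h(s-1)$ with integers $q,s\ge2$ and $h\ge1$, and put $K=k+(q-1)(s-1)$. For every $L\ge1$ there is a dataset $Y$ such that, for almost every $\Phi$ with $k+h$ rows,*

$$M_k(\Phi Y)\le kL\qquad\text{and}\qquad M_{K-1}(Y)\ge\tfrac18L^{1+1/K^2}. \tag{11}$$

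For $h=1$ we have $q+s=k+1$ and $K=qs$. So for every $k\ge3$ we may take $K=\lfloor(k+1)^2/4\rfloor$. Below that sparsity, no constant multiple of $m$ atoms suffices.

The smallest case, $k=3$, has a classical picture. Join corresponding points of a line and a conic to form a cubic scroll in $\mathbb P^4$. Its projection to $\mathbb P^3$ acquires a double line that meets every ruling, and two points on this new line serve as atoms. The general construction uses Vandermonde vectors. We will need the following lemma, proved in Appendix B.

**Lemma 2.** *Let $E_1,\dots,E_L$ be $d$-dimensional subspaces whose sum is direct, with $d\ge2$. In each, fix $L$ vectors of which any $d$ or fewer are linearly independent. If each of these $L^2$ vectors is a combination of at most $d-1$ columns of a matrix $A$, then $A$ has at least $\frac18L^{1+1/d^2}$ columns.*

*Proof of Theorem 3.* 1) Let $Y$ consist of $k(m-k)$ independent vectors, divided into $m-k$ groups of size $k$. For almost every $\Phi$, every image has a nonzero last coordinate. Rescale the images $\mathbf z_1,\dots,\mathbf z_k$ of one group so that this coordinate is $1$. Introduce one atom $\mathbf w$ whose last coordinate is $1$ and whose $l$th coordinate equals that of $\mathbf z_l$, for each $l\in[k]$. Then $\mathbf z_l-\mathbf w$ vanishes in coordinates $l$ and $k+1$, so it is a combination of $k-1$ of the vectors $\mathbf e_1,\dots,\mathbf e_k$. These $k$ vectors and one atom per group make $m$ atoms.

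2) *The dataset.* Put $d=(q-1)s+1$, so that $K=d+h(s-1)$ and $k+h=hs+q$. Let $\mathcal P_s$ be the space of real polynomials of degree less than $s$, and let $Z=\mathcal P_s^{\,h}$. Write $\operatorname{ev}_\gamma:Z\to\mathbb R^h$ for evaluation at $\gamma$, and let $Z_\gamma$ be its kernel, which has dimension $h(s-1)$.

Take $\mathbb R^n=Z\oplus E_1\oplus\dots\oplus E_L$ with each $E_c\cong\mathbb R^d$. For $c,\gamma\in[L]$ define

$$\mathbf v_c(\gamma)=(1,\gamma,\dots,\gamma^{d-1})\in E_c,\qquad U_{c,\gamma}=Z_\gamma+\operatorname{Span}\{\mathbf v_c(\gamma)\}.$$

Let $Y$ contain $k(L^2+1)^K$ points in general linear position in each $U_{c,\gamma}$.

*The compressed data.* Almost every $\Phi$ is injective on $Z$. Identify its target with $Z\oplus\mathbb R^q$, in a way that depends only on $\Phi|_Z$, so that $\Phi z=(z,0)$ for $z\in Z$. Fix $c$ and write

$$\Phi\mathbf v_c(\gamma)=\big(p_\gamma,\ x_1(\gamma),\dots,x_q(\gamma)\big).$$

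Here $p_\gamma\in Z$ and the $x_l(\gamma)$ are polynomials in $\gamma$ of degree less than $d$. Consider the linear map

$$\mathcal P_s^{\,q}\to\mathcal P_{qs},\qquad(f_1,\dots,f_q)\mapsto\sum_{l=1}^q f_lx_l.$$

Its domain and target both have dimension $qs$. It is invertible when $x_l(\gamma)=\gamma^{(l-1)s}$, so its determinant is a nonzero polynomial in the coefficients of the $x_l$. It is therefore invertible for almost every $\Phi$.

Each of the $h$ components of $\gamma\mapsto\operatorname{ev}_\gamma(p_\gamma)$ is a polynomial of degree at most $d+s-2=qs-1$. Solving componentwise, we find $z_1,\dots,z_q\in Z$ with

$$\operatorname{ev}_\gamma(p_\gamma)=\sum_{l=1}^q x_l(\gamma)\operatorname{ev}_\gamma(z_l)\quad\text{for all }\gamma.$$

Define atoms $B_{c,l}=(z_l,\mathbf e_l)$. The last identity says that

$$\Phi\mathbf v_c(\gamma)-\sum_{l=1}^q x_l(\gamma)B_{c,l}\in\Phi Z_\gamma.$$

Add a basis of each $\Phi Z_\gamma$ to the dictionary. There are now $Lq+Lh(s-1)=kL$ atoms, and each $\Phi U_{c,\gamma}$ lies in the span of $k$ of them.

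*The original data.* Suppose $Y$ is $(K-1)$-sparse in a dictionary $A$. We may assume that $A$ has at most $L^2$ columns, since otherwise the bound holds. There are then at most $(L^2+1)^K$ possible supports. As in [1], [2], the pigeonhole principle gives $k\ge\dim U_{c,\gamma}$ points of $U_{c,\gamma}$ with a common support. So $U_{c,\gamma}$ lies in the span of at most $K-1$ columns.

This span contains $Z_\gamma$. Its image in $\mathbb R^n/Z$ therefore has dimension at most $K-1-h(s-1)=d-1$. Modulo $Z$, each $\mathbf v_c(\gamma)$ is thus a combination of at most $d-1$ columns of $A$. Lemma 2 and $d\le K$ give (11). $\square$

A lift of order $r$ forces $\operatorname{rank}Y\le(r+1)m$. Part 1 with $m>k^2$ therefore shows that the order $k-1$ in Theorem 1 is exactly optimal for $t=k+1$. One might expect the order to fall as $t$ grows. In fact, no number of measurements that is independent of $m$ can lower it by more than one.

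**Theorem 4.** *For all $t>k\ge3$ there is a dataset $Y$ such that, for every $\Phi$ with $t$ rows, $\Phi Y$ has a $k$-sparse representation with no lift of order less than $k-2$.*

The proof is also in Appendix B.

## IV. DISCUSSION

Theorem 1 gives the proposal of [1] a guarantee that needs no generative model. Suppose an algorithm finds exact $k$-sparse representations in $\mathbb R^{k+1}$ using at most $\alpha$ times the optimal number of atoms. In exact arithmetic, one random projection and one linear solve turn it into an algorithm for any dimension, which returns a $k^2$-sparse representation with at most $\alpha kM_k(Y)$ atoms. Conversely, any difficulty in this relaxed problem is already present in dimension $k+1$.

The quantity $M_k(Y)$ is the outer dimension that Dvir, Golovnev and Weinstein [10] use to measure the space required by a linear data structure with $k$ probes. In that language, (10) says that over the reals the outer dimension of a subspace is controlled by that of a generic $(k+1)$-dimensional subspace of it.

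Three questions remain open. For $t=k+1$, the best sparsity attainable with $O_k(m)$ atoms lies between $\lfloor(k+1)^2/4\rfloor$ and $k^2$, and we have not determined it. For larger $t$, Theorem 4 restricts lifts of a given representation, but it does not exclude a better bound than (10) obtained with unrelated supports. Finally, we do not know how fast the constant in Theorem 2 must grow. It cannot be independent of $N$, because $O(1/\varepsilon)^k$ atoms approximate every dataset in $\mathbb R^{k+1}$ to relative error $\varepsilon$.

## APPENDIX A
## SEMIALGEBRAIC GEOMETRY

We use three standard facts.

- **(F1)** A semialgebraic set is a finite disjoint union of smooth submanifolds. A semialgebraic map on $\Omega\subseteq\mathbb R^p$ is smooth on an open subset of $\mathbb R^p$ that lies in $\Omega$ and differs from it by a null set [11, Sec. 2.9].
- **(F2)** The critical values of a smooth map between manifolds form a null set (Sard's theorem).
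- **(F3)** Consider a formula with one free real variable and quantifiers $\exists\theta\in\mathbb R^p\,\forall\theta'\in\mathbb R^p$, involving $O(p)$ real polynomials of degree at most two. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $p^{O(p^2)}$ [12, Ch. 14]. In particular, the set it defines has at most $p^{O(p^2)}$ isolated points.

*Proof of Lemma 1 (Main Lemma).* Fix $m$ and sets $S_1,\dots,S_N\subseteq[m]$. The set

$$\mathcal M=\{(\Phi,B,X):\ \Phi Y=BX,\ \operatorname{supp}\mathbf b_i\subseteq S_i\text{ for all }i\}$$

is real algebraic. Partition it into finitely many smooth manifolds by (F1). By (F2), almost every $\Phi$ is a regular value of the projection $(\Phi,B,X)\mapsto\Phi$ on each of them.

Let $(\Phi,B,X)\in\mathcal M$ lie above such a $\Phi$. The tangent space of the manifold containing this point projects onto $\mathbb R^{t\times n}$. So for every $\Phi'$ there is a smooth curve in $\mathcal M$ through the point with velocity $(\Phi',B',X')$, for some $B'$ and $X'$. Differentiating the equations of $\mathcal M$ along this curve gives (5) and the support condition on $X'$.

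There are countably many choices of $m$ and of the $S_i$, so the exceptional sets together form a null set. $\square$

## APPENDIX B
## DIFFERENT COMPRESSION DIMENSIONS

The proof of Lemma 2 adapts the sampling argument of Katz and Trevisan [13]. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the kernel. The parts outside the kernel are the petals. By the Erdős–Rado lemma [14], any family of more than $d!(\ell-1)^d$ distinct sets of size $d$ contains a sunflower with $\ell$ members.

*Proof of Lemma 2.* Let $A$ have $M$ columns and put $p=4L^{-1/d^2}$. If $p>1$, the claim follows from $M\ge\operatorname{rank}A\ge L$. So assume $p\le1$.

Fix $c$. Pad the support of each of the $L$ vectors in $E_c$ to size $d$, using dummy elements that belong to no other support. The padded sets are distinct. They therefore contain a sunflower with $\ell\ge L^{1/d}/d\ge2$ members. Its kernel contains no dummy element, so it consists of at most $d-1$ columns.

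Select each column of $A$ independently with probability $p$, and let $R$ be the span of the selected columns. Call a petal complete if all its columns are selected. These events are independent, and the expected number $\mu$ of complete petals satisfies

$$\mu\ge\ell p^d\ge4^d/d\ge4d.$$

The variance is at most $\mu$. By Chebyshev's inequality, at least $d$ petals are complete with probability at least $1/2$.

In that event, $d$ independent vectors of $E_c$ lie in the sum of $R$ and the span of the kernel. Since the kernel has fewer than $d$ columns, $E_c\cap R\ne\{0\}$. The sum of the $E_c$ is direct, so $\dim R$ is at least the number of $c$ for which this happens. Taking expectations gives $pM\ge L/2$. $\square$

Theorem 4 needs two auxiliary lemmas. The first is a linear analogue of the conditioning argument used by Raghavendra and Tan [15] to remove correlations.

**Lemma 3.** *Let $U$ and $U'$ be independent draws from a distribution on finitely many subspaces of dimension at most $r$. For every integer $s\ge1$ there is a subspace $Q$ of dimension at most $rs$ with $\Pr[U\cap U'\not\subseteq Q]\le r/s$.*

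*Proof.* Let $U_1,U_2,\dots$ be further independent draws. The numbers

$$\varphi(j)=\mathbb E\dim\big(U\cap(U_1+\dots+U_j)\big)$$

are nondecreasing and lie in $[0,r]$. Hence $\varphi(j+1)-\varphi(j)\le r/s$ for some $0\le j<s$. Put $Q=U_1+\dots+U_j$. If $U\cap U_{j+1}\not\subseteq Q$, the dimension inside the expectation increases by at least one at step $j+1$. So this event has probability at most $r/s$. Now fix the best values of $U_1,\dots,U_j$. $\square$

**Lemma 4.** *For all $t$, $D$ and $\eta>0$ there is $R=R(t,D,\eta)$ with the following property. Let $\Gamma$ be a finite set and let $P$ map $\Gamma^t$ to a vector space. Suppose that whenever all coordinates but one are fixed, the values of $P$ span at most $D$ dimensions. Then some subspace of dimension at most $R$ contains $P(v)$ for all but an $\eta$ fraction of $v\in\Gamma^t$.*

*Proof.* We use induction on $t$, the case $t=1$ being immediate. Let $s=\lceil2D/\eta\rceil$, and draw $x_0,\dots,x_s\in\Gamma$ and $w\in\Gamma^{t-1}$ uniformly and independently. At most $D$ of the $s+1$ vectors $P(x_j,w)$ lie outside the span of the others. By symmetry, $P(x_0,w)$ lies outside the span of the others with probability at most $\eta/2$.

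Fix $x_1,\dots,x_s$ for which this bound holds. Apply the induction hypothesis, with error $\eta/(2s)$, to each of the maps $P(x_j,\cdot)$ for $1\le j\le s$. The sum of the resulting $s$ subspaces has the required property. $\square$

*Proof of Theorem 4.* Put $r=k-2$ and $\Gamma=[d]^d\subset\mathbb R^d$, where $d$ will be large in terms of $t$ and $k$.

*The representation.* For $v=(v_1,\dots,v_t)\in\Gamma^t$ and $\delta\in\mathbb Z^d$, write $v+\delta=(v_1+\delta,\dots,v_t+\delta)$. Let $\bar v$ be the class of $v$ under these common translations. Extend $\mathbb R^d$ to $\mathbb R^n$ by one new basis vector $\mathbf f_{\bar v}$ for each class, and set $\mathbf p_v=\mathbf f_{\bar v}+v_1$. Call $v\ne v'$ *adjacent* if they differ in at most $r$ of their $t$ coordinates. The dataset consists of the vectors $\mathbf p_v-\mathbf p_{v'}$ for all adjacent pairs.

Given $\Phi$, let $\Delta(v)\in\mathbb R^t$ be the vector whose $a$th entry is the $a$th entry of $\Phi v_a$. Translating $v$ by $\delta$ adds $\Phi\delta$ to both $\Phi\mathbf p_v$ and $\Delta(v)$. So $B_{\bar v}=\Phi\mathbf p_v-\Delta(v)$ depends only on the class of $v$. Take the $B_{\bar v}$ and the standard basis of $\mathbb R^t$ as atoms. For adjacent $v$ and $v'$,

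$$\Phi(\mathbf p_v-\mathbf p_{v'})=B_{\bar v}-B_{\bar v'}+\big(\Delta(v)-\Delta(v')\big). \tag{12}$$

The last term is $r$-sparse, so (12) is a $k$-sparse representation.

*Consequences of a lift.* Suppose this representation has a lift of order $r-1$. Let $Z$ be the linear span of the affine subspaces assigned to the $t$ standard basis atoms, so $\dim Z\le tr$. Let $G_v$ be the image of $\mathbf p_v-F_{\bar v}$ in $\mathbb R^n/Z$. By (2), (12) and the definition of $\mathbf p_v$,

$$G_v\cap G_{v'}\ne\emptyset\ \text{ for adjacent }v,v',\qquad G_{v+\delta}=G_v+\delta. \tag{13}$$

Let $U_v$ be the linear span of $\{1\}\times G_v$, so $\dim U_v\le r$. Call a vector of $\mathbb R\oplus(\mathbb R^n/Z)$ a *point* if its first entry is $1$. Then $U_v\cap U_{v'}$ contains a point whenever $v$ and $v'$ are equal or adjacent.

*Selecting a point.* For an $r$-set $W\subseteq[t]$, a *$W$-face* is a subset of $\Gamma^t$ obtained by fixing the coordinates outside $W$. Apply Lemma 3, with $s=2^{t+1}r$, to the subspaces $U_v$ on each face. Let $Q_W(v)$ be the resulting subspace for the $W$-face through $v$. Any two elements of a face are equal or adjacent. By a union bound, at least half of all $v$ are *good*, meaning that $U_v\cap Q_W(v)$ contains a point for every $r$-set $W$.

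For $|W|<r$, define $Q_W(v)$ as the sum of the $Q_{W'}(v)$ over all $r$-sets $W'\supseteq W$. These subspaces shrink as $W$ grows and have dimension at most $D=2^trs$. Moreover, $Q_W(v)$ does not depend on the coordinates of $v$ in $W$.

Fix a good $v$. For $|W|\le r$, the space $U_v\cap Q_W(v)$ contains a point and has dimension between $1$ and $r$. Starting from $W=\emptyset$, keep adding an element to $W$ as long as some addition strictly shrinks this space. The process stops after at most $r-1$ steps. For the final $W$, choose a point $P(v)\in U_v\cap Q_W(v)$. Then

$$P(v)\in Q_{W\cup\{a\}}(v)\subseteq Q_{\{a\}}(v)\quad\text{for every }a\in[t].$$

Set $P(v)=0$ when $v$ is not good.

*The contradiction.* Since $Q_{\{a\}}(v)$ does not depend on $v_a$, Lemma 4 applies to $P$ with $\eta=1/4$. Dropping the first entry, we obtain a subspace $H\subseteq\mathbb R^n/Z$ that meets $G_v$ for at least a quarter of all $v$. Its dimension is at most $R=R(t,D,1/4)$, which does not depend on $d$.

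For each $c\in[d]$, all but a $t/d$ fraction of $\Gamma^t$ has the form $v+\mathbf e_c$ with $v\in\Gamma^t$. By (13), $G_v+\mathbf e_c$ therefore meets $H$ for at least a $1/4-t/d$ fraction of all pairs $(v,c)$.

On the other hand, $G_v+\mathbf e_c$ meets $H$ only if $\mathbf e_c$ lies in the preimage in $\mathbb R^n$ of $H+\operatorname{Span}G_v$. This preimage has dimension at most $R+r+tr$, which bounds the number of such $c$ for each $v$. Thus

$$\frac14-\frac td\le\frac{R+r+tr}{d},$$

which is false for large $d$. $\square$

## APPENDIX C
## CALCULATING $C$

We prove Theorem 2 by differentiating an approximate representation. A small semialgebraic function has a small derivative at most points, because it can oscillate only a bounded number of times. This principle is familiar from quantitative forms of Sard's theorem [16].

*Proof of Theorem 2.* If the right side of (4) is zero, Theorem 1 applies almost surely, and we take $V_j=\operatorname{Span}F_j$. It remains to treat representations for which the right side is positive.

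Deleting rows of $\Phi$ and $B$ can only decrease the right side, so in bounding it from below we may take $t=k+1$. By rotational invariance we may restrict $\Phi$ to the span of $Y$, so that it has at most $N$ columns. After removing unused atoms and relabeling, all supports lie in $[kN]$. There are at most $\Pi=(kN+1)^{kN}$ support patterns $(S_1,\dots,S_N)$.

Fix a pattern, and let $\sigma$ be the infimum of the left side of (4) over all choices of the $V_j$. If $\sigma=0$, then (4) can be satisfied whenever its right side is positive. So assume $\sigma>0$.

For $\varepsilon>0$, call $\theta=(B,X)$ *feasible for* $\Phi$ if $B$ has $kN$ unit columns, the $i$th column of $X$ is supported in $S_i$, and every entry of $E=\Phi Y-BX$ has absolute value at most $\varepsilon$. Requiring unit columns loses no generality, since we can rescale the coefficients. Let $\Omega$ be the set of $\Phi$ for which some $\theta$ is feasible. We claim that

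$$\Pr(\Omega)\le C_0\,\varepsilon/\sigma \tag{14}$$

for a constant $C_0=C_0(N,k)$. We may assume $\Pr(\Omega)>0$.

*Selecting a representation.* The feasible set is closed. For $\Phi\in\Omega$, let $\theta(\Phi)$ be the lexicographically first feasible point of least norm. This is a semialgebraic function with $p=O(k^2N)$ components. By (F1), it is smooth on an open set $\Omega'\subseteq\Omega$ of the same probability.

Fix an entry of $E$, a real number $c$, and a line parallel to a coordinate axis in the space of matrices $\Phi$. The points of the line at which this entry equals $c$ are defined by a formula as in (F3): there is a feasible $\theta$ that gives the value $c$ and precedes every other feasible $\theta'$. So this set has at most $M=p^{O(p^2)}$ isolated points.

Any point of $\Omega'$ where the entry has nonzero derivative along the line is isolated in its level set. By the change of variables formula, the absolute value of this derivative has integral at most $2\varepsilon M$ over the part of the line in $\Omega'$.

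Let $J(\Phi)$ be the sum of the absolute values of all partial derivatives of all entries of $E$. There are at most $t^2N^2$ terms, and the normal density is less than $1/2$. Hence $\mathbb E[\mathbf 1_{\Omega'}J]\le\varepsilon Mt^2N^2$, and some $\Phi\in\Omega'$ satisfies

$$J(\Phi)\le\frac{\varepsilon Mt^2N^2}{\Pr(\Omega)}. \tag{15}$$

*Lifting at this $\Phi$.* Choose unit vectors $\lambda_i$ orthogonal to the atoms indexed by $S_i$. Each $\lambda_i$ has an entry of size at least $t^{-1/2}$. So for $\mathbf g$ uniform in $[-1,1]^t$, we have $\Pr[|\langle\lambda_i,\mathbf g\rangle|<\eta]\le\eta\sqrt t$. Taking $\eta=1/(2N\sqrt t)$, we can fix $\mathbf g\in[-1,1]^t$ with $|\langle\lambda_i,\mathbf g\rangle|\ge\eta$ for all $i$.

Differentiating $\Phi Y=BX+E$ in the direction $\mathbf g\mathbf u^\top$ gives (6) with an additional term $E'(\mathbf u)$. Define $T_j$ by (7) and put $V_j=T_j(B_j^\perp)$, which has dimension at most $k$. The computation leading to (8) now gives

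$$\Big\langle\mathbf u,\ \mathbf y_i-\sum_{j\in S_i}\frac{b_{ij}\,T_j\lambda_i}{\langle\lambda_i,\mathbf g\rangle}\Big\rangle=\frac{\langle\lambda_i,E'(\mathbf u)_i\rangle}{\langle\lambda_i,\mathbf g\rangle}.$$

For unit $\mathbf u$, the entries of $\mathbf g\mathbf u^\top$ are at most $1$ in absolute value. Taking the supremum over such $\mathbf u$ for each $i$ and summing, we get $\sigma\le J(\Phi)/\eta$. Together with (15), this proves (14) with $C_0=2Mt^{5/2}N^3$.

*Conclusion.* Apply (14) with $\varepsilon=\beta\sigma/(C_0\Pi)$ to each pattern having $\sigma>0$. With probability at least $1-\beta$, every $(B,X)$ with such a pattern satisfies

$$\sum_{i=1}^N\|\Phi\mathbf y_i-B\mathbf b_i\|_2>\frac{\beta\sigma}{C_0\Pi}.$$

Choose the $V_j$ so that the left side of (4) is at most $2\sigma$. Then (4) holds with $C=2C_0\Pi$, for which $\log C=O\big(k^4N^2\log(2kN)\big)$. $\square$
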